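# Too Many to Try: Worst-Case Lower Bounds for Bandwidth Search in Kernel Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of kernel $k$-means depends strongly on the bandwidth of the RBF kernel. Ordozgoiti and Belanche proposed to replace grid search by a sweep over the critical bandwidths, at which the current clustering changes. In this paper we establish worst-case limits for this and other bandwidth searches, using only two clusters. We construct $n$ points in $\mathbb R^{n/2}$ and an initial partition for which a sweep of precision $2^{-n}$ produces $2^{n/2-2}$ different clusterings. This is tight up to a constant factor in the exponent. We then show that, given points in $\mathbb R^3$, an initial partition and reference labels, it is NP-hard to tell whether some bandwidth gives normalized mutual information close to 1 or every sequence of bandwidths gives a value close to 0. Finally, for large $n$ we construct $n$ points in $\mathbb R^{n-1}$ on which one sixth of all 2-partitions are globally optimal, each at its own bandwidth. All the constructions use high-precision coordinates.

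**Keywords:** clustering · kernel $k$-means · hyperparameter tuning · solution paths · lower bounds.

## 1 Introduction

Kernel $k$-means [3] runs Lloyd's algorithm in the feature space of a kernel. With the RBF kernel the user must supply a bandwidth $\sigma$. The usual practice is to try the values on a grid and keep the best result.

Ordozgoiti and Belanche [7] observed that a grid can both repeat work and miss good values. They defined the *critical bandwidth value* of a clustering, at which the algorithm starts moving points again, and proposed to advance from one critical value to the next. Their analysis concerns the cost of one such step. It leaves open how many steps there are, and whether a better method could reach the good bandwidths without taking all of them.

We answer both questions in the worst case, for two clusters. Our contributions are the following.

- From a suitable initial partition of $n$ points in $\mathbb R^{n/2}$, a sweep that locates critical values to within $2^{-n}$ produces $2^{n/2-2}$ different clusterings. No sweep takes more than $n^32^n$ steps (section 4).
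- In $\mathbb R^3$, from a suitable initial partition, kernel $k$-means can be made to read the binary digits of its bandwidth and compute with them. This gives high-precision sweeps of length $2^{\Omega(n^{1/3})}$. It also shows that the best normalized mutual information attainable from a given initial partition is NP-hard to approximate within any constant factor. The latter result covers any way of choosing bandwidths, with or without warm starts (section 5).
- Optimizing the objective exactly does not reduce the number of candidates. In $\mathbb R^{n-1}$, a constant fraction of all 2-partitions can be optimal within an arbitrarily short range of bandwidths (section 6).

## 2 Related work

Small bandwidths freeze kernel $k$-means [7] and bias its objective towards dense clusters [6]. Vankadara et al. [11] give guidance on the choice of bandwidth under mixture models. We are not aware of earlier lower bounds on the number of critical values, or on the complexity of choosing the bandwidth of kernel $k$-means.

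Exponentially long solution paths are known for parametric minimum cuts [2], support vector machines [4] and the Lasso [5]. In these problems the parameter enters linearly. The closest work to ours is that of Balcan and Sharma [1], who show that semi-supervised minimum-cut labelings can change exponentially often with the Gaussian bandwidth. Like them, we use nearly equidistant points in section 6. That approach does not give long sweeps, because on such data each point is held in its cluster by its own contribution to the centroid.

A single run of $k$-means can take exponentially many iterations [12], and predicting its outcome is PSPACE-complete [9]. Those constructions use many clusters. Ours use two, and the runs that produce the clusterings we count take at most $n$ iterations.

We borrow two ideas from the study of neural networks. Tank and Hopfield [10] used a symmetric network as an analog-to-digital converter. It is also known that symmetric networks can simulate directed ones if the weights decrease quickly from layer to layer; see Orponen [8]. Our task is to obtain such behaviour from unweighted points and a single RBF kernel.

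## 3 Preliminaries

We consider a set $X$ of $n$ points in Euclidean space and the kernel $\kappa_\sigma(x,y)=\exp(-\|x-y\|^2/\sigma)$. A *partition* is an unordered pair of non-empty clusters $\pi_1,\pi_2$ that partition $X$. Its *cost* is the $k$-means objective in feature space,
$$
n-\sum_{i=1}^2\frac1{|\pi_i|}\sum_{x,y\in\pi_i}\kappa_\sigma(x,y).\tag{1}
$$
The *proximity* of a point to a cluster is
$$
\delta_\sigma(x,\pi)=\frac2{|\pi|}\sum_{y\in\pi}\kappa_\sigma(x,y)-\frac1{|\pi|^2}\sum_{y,z\in\pi}\kappa_\sigma(y,z).
$$
An *iteration* of kernel $k$-means simultaneously moves every point whose proximity to the other cluster is strictly larger than to its own. A partition is *stable* at $\sigma$ if no point moves. Iterations never empty a cluster, and they lower the cost whenever a point moves. A *run* therefore ends at a stable partition, its *output*.

We compare partitions by their normalized mutual information, $\mathrm{NMI}(P,Y)=2I(P,Y)/(H(P)+H(Y))$, where $I$ is mutual information and $H$ is entropy. Logarithms are natural.

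The next definition describes the search of [7]. We grant it the critical values for free and count only its steps.

**Definition 1 (Sweep).** A *sweep of precision $\eta$* starts with a run at a bandwidth $\sigma_0$ from an initial partition, with output $P_0$. Given $\sigma_j$ and $P_j$, the *critical value* is
$$c_j=\inf\{\sigma\ge\sigma_j: P_j\text{ is not stable at }\sigma\}.$$
If $c_j=\infty$, the sweep ends. Otherwise it picks any $\sigma_{j+1}\in(c_j,c_j+\eta]$, and $P_{j+1}$ is the output of a run at $\sigma_{j+1}$ from $P_j$.

## 4 The number of critical values

We begin with an upper bound.

**Proposition 1.** *With two clusters, every sweep on $n$ points takes at most $n^32^n$ steps.*

*Proof.* The critical values increase strictly, since $c_{j+1}\ge\sigma_{j+1}>c_j$. By continuity, $P_j$ is stable at a finite $c_j$, while some point $x$ moves at bandwidths arbitrarily close to $c_j$. Hence $\delta_\sigma(x,\pi_1)-\delta_\sigma(x,\pi_2)$ vanishes at $c_j$ without vanishing identically. As a function of $1/\sigma$, it is a linear combination of at most $\binom n2+1$ real exponentials. By Rolle's theorem it has at most $\binom n2$ zeros. There are fewer than $n2^n$ choices of the point and the partition. ∎

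The exponential growth cannot be avoided.

**Theorem 1.** *For every even $n\ge6$ there are $n$ points in $\mathbb R^{n/2}$ and an initial partition such that every sweep with $\sigma_0\le4$ and precision $\eta\le2^{-n}$ outputs at least $2^{n/2-2}$ different partitions.*

We rely on two lemmas. The first identifies partitions that a sweep cannot skip.

**Lemma 1.** *Let $\mathcal P$ be a family of partitions that is closed under iterations at all bandwidths $\sigma\le\beta$. Suppose that, at every $\sigma\in[\alpha,\beta]$, the only stable member of $\mathcal P$ is $Q$. Then every sweep that starts in $\mathcal P$ with $\sigma_0\le\alpha$ and $\eta\le\beta-\alpha$ outputs $Q$.*

*Proof.* If some $\sigma_j$ lies in $[\alpha,\beta]$, then $P_j=Q$. Otherwise, take the last $j$ with $\sigma_j<\alpha$, which exists by Proposition 1. If $P_j\ne Q$, then $c_j\le\alpha$. This gives $\alpha\le\sigma_{j+1}\le\beta$, a contradiction. ∎

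### 4.1 Mirror data sets

A *mirror data set* consists of $N$ *pairs* of points $x_i^\pm=(y_i,\pm z_i)$, where $y_i\in\mathbb R$, $z_i$ is a vector, and all $2N$ points are distinct. A sign vector $s\in\{\pm1\}^N$ defines the *mirror partition* $P(s)$, with clusters $\pi_1=\{(y_i,s_iz_i)\}_i$ and $\pi_2=\{(y_i,-s_iz_i)\}_i$. Note that $P(s)=P(-s)$. Define
$$
f_{ij}=\langle z_i,z_j\rangle\, e^{-(y_i-y_j)^2/\sigma},\qquad Z=\max_i\|z_i\|.
$$

**Lemma 2.** *There are numbers $\chi_{ij}\in[e^{-4Z^2/\sigma},1]$, depending on $\sigma$ but not on $s$, with the following properties.*

*(a) An iteration maps $P(s)$ to $P(s')$, where $s_i'$ is the sign of $\sum_j\chi_{ij}f_{ij}s_j$, and $s_i'=s_i$ if this sum is zero.*

*(b) Let $O=\{j:y_j\ne y_i\}$. Suppose that $|y_i-y_j|\ge1$ for $j\in O$, and that $\chi_{ii}f_{ii}>\sum_{j\in O}|f_{ij}|$ at $\sigma=1$. If $\langle z_i,z_j\rangle s_is_j\ge0$ for all $j\notin O$, then $s_i'=s_i$ at every $\sigma\le1$.*

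*Proof.* The two clusters are congruent, so the second terms of their proximities agree. Thus
$$
\delta_\sigma(x_i^+,\pi_1)-\delta_\sigma(x_i^+,\pi_2)=\frac2N\sum_js_j\big(\kappa_\sigma(x_i^+,x_j^+)-\kappa_\sigma(x_i^+,x_j^-)\big),
$$
and for $x_i^-$ the difference has the opposite sign. We have $\|z_i+z_j\|^2-\|z_i-z_j\|^2=4\langle z_i,z_j\rangle$. By the mean value theorem, the expression in parentheses equals $(4/\sigma)\chi_{ij}f_{ij}$ with $\chi_{ij}$ in the stated range. This proves (a).

As $\sigma$ decreases from 1, the quantity $(4/\sigma)\chi_{ii}f_{ii}=1-e^{-4\|z_i\|^2/\sigma}$ increases, while $(4/\sigma)|f_{ij}|$ does not increase for $j\in O$. This proves (b). ∎

We call the sum in (a) the *field* of pair $i$. The lemma shows that $\|z_j\|$ acts as a weight, although the points are unweighted. Multiplying all the $z_i$ by a small $\zeta>0$ multiplies all the $f_{ij}$ by $\zeta^2$. It also brings the $\chi_{ij}$ arbitrarily close to 1, uniformly for $\sigma\ge1$.

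### 4.2 A long sweep

*Proof of Theorem 1.* Write $n=2m+4$. For $1\le i\le m$ let $v_i=4^{-i}$ and $\alpha_i=400^{-i}$. Define a symmetric matrix $J$ by
$$J_{ii}=\alpha_iv_i/4,\qquad J_{ij}=-\alpha_iv_j\quad(j<i).$$
For $i\neq j$ we have $|J_{ij}|/\sqrt{J_{ii}J_{jj}}=4\cdot10^{-|i-j|}$, and in each row these numbers add up to less than $8/9$. So $J$ is positive definite, and it is the Gram matrix of a basis $z_1,\dots,z_m$ of $\mathbb R^m$. Using one more coordinate, choose $w\in\mathbb R^{m+1}$ with
$$\langle w,z_i\rangle=12\alpha_i\ \text{ for all } i,\qquad \|w\|\ge10\sum_i\|z_i\|.$$
The data set consists of the *bits* $(1,\pm z_i)$ and two *anchors*, given by $(y,z)=(0,-w)$ and $(y,z)=(3,2w)$. We scale all the $z$-vectors by a sufficiently small $\zeta$ and omit the common factor $\zeta^2$ below. Let $\mathcal P$ be the family of mirror partitions in which both anchors have sign $+1$. Any member serves as the initial partition.

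If $i$ is an anchor and $\sigma\le5$, then
$$\sum_{j\ne i}|f_{ij}|\le(2e^{-9/5}+0.1)f_{ii}<f_{ii}/2.$$
By Lemma 2(a) for $\sigma\ge1$ and Lemma 2(b) for $\sigma\le1$, the anchors keep their signs. So $\mathcal P$ is closed under iterations at all $\sigma\le5$.

Let $h(\sigma)=12(2e^{-4/\sigma}-e^{-1/\sigma})$. With the $\chi_{ij}$ replaced by 1, the field of bit $i$ is
$$
\alpha_i\Big(h(\sigma)-\sum_{j<i}v_js_j+\frac{v_i}4s_i-v_i\sum_{j>i}400^{\,i-j}s_j\Big).\tag{2}
$$
We have $h(4)<-1/2$, $h(5)>1/2$ and $0<h'<3$ on $[4,5]$. Hence, for each $b\in\{\pm1\}^m$, the set
$$I_b=\Big\{\sigma\in[4,5]:\big|h(\sigma)-\textstyle\sum_jv_jb_j\big|\le v_m/4\Big\}$$
is an interval of length at least $v_m/6>2^{-n}$.

Suppose that $\sigma\in I_b$ and that $s_j=b_j$ for all $j<i$. Then $b_i$ times (2) is at least
$$\alpha_iv_i\Big(1-\frac13-\frac14-\frac14-\frac1{399}\Big)>\frac{\alpha_iv_i}7.$$
For small $\zeta$, the true field therefore also has sign $b_i$. By induction, after $i$ iterations the first $i$ bits agree with $b$, and they stay so.

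Thus at each $\sigma\in I_b$ the only stable member of $\mathcal P$ is the one with bits $b$. By Lemma 1, the sweep outputs all $2^m$ of these partitions. ∎

## 5 Bandwidth search in three dimensions

A search with coarser precision can finish quickly by skipping clusterings. One might hope to skip only the poor ones, at least in low dimension. We now show that this is not possible in general.

Call a partition *reachable* from $P$ if it results from a finite sequence of runs at arbitrary positive bandwidths, where the first run starts at $P$ and each later one starts at the previous output. Grid search, the sweep and the hierarchical search of [7] all return reachable partitions.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. Given $n$ points in $\mathbb Q^3$, written in binary, an initial partition $P$ and a reference partition $Y$, it is NP-hard to distinguish between the following cases.*

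1. *At some bandwidth, the run from $P$ reaches within $n$ iterations a stable partition $Q$ with $\mathrm{NMI}(Q,Y)\ge1-\epsilon$.*
2. *Every partition $Q$ reachable from $P$ has $\mathrm{NMI}(Q,Y)\le\epsilon$.*

Consequently, unless P = NP, no polynomial-time search that returns a reachable partition can guarantee a constant fraction of the best NMI. This holds even if the search is given the labels.

### 5.1 Simulating threshold networks

A *network* of depth $D\ge1$ has stages $0,\dots,D$. Stage $r$ has $W_r$ gates, numbered from 0. Stage 0 has a single gate, the *root*. We put $W=\max\{2,W_0,\dots,W_D\}$.

Each stage $r\ge1$ comes with two integer $W_r\times W_{r-1}$ matrices $A_r$ and $B_r$. If stage $r-1$ has values $v\in\{\pm1\}^{W_{r-1}}$, the *input* of gate $i$ of stage $r$ is $((A_r+\theta B_r)v)_i$, where $\theta$ is a real parameter.

**Lemma 3.** *Given a network, one can compute in polynomial time a rational $\mu\in(0,1/10)$ and a mirror data set in $\mathbb Q^3$. The data set has one pair for each gate, and $2W$ further pairs, called copies, for each gate outside the last stage. If*
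$$1/\sigma=\log2+\mu\theta\tag{3}$$
*with $|\theta|\le1$, an iteration from any mirror partition acts as follows.*

*(i) The root keeps its sign.*

*(ii) Every copy takes the sign of its gate.*

*(iii) Suppose that, for each $j$, all copies of gate $j$ of stage $r-1$ have the same sign $v_j$. Then every gate of stage $r$ whose input has absolute value at least 1 takes the sign of its input.*

**Construction overview.** We place the layers at spacing $\Lambda$ along the $y$-axis and let the weights decay exponentially in $y$. An exponential times a Gaussian is a shifted Gaussian, so each layer is influenced almost exclusively by the preceding one. The copies then produce the required matrices by polynomial interpolation. Having two $z$-coordinates allows the interpolation coefficients to be negative.

*Proof.* Let $S$ be the description length of the network, and let $\Lambda\ge8W^2$ be an integer. Call a quantity *moderate* if its absolute value is at most $\Lambda^{\mathrm{poly}(S)}$, for a fixed polynomial independent of $\Lambda$. Call it *negligible* if its absolute value is at most $2^{-\Lambda^2/4}$ times a moderate quantity. Once $\Lambda$ exceeds a suitable polynomial in $S$, the negligible quantities below are smaller than the reciprocals of the moderate ones. We take $\Lambda$ of this polynomial size.

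*Layout.* Each pair $i$ will have a layer $\ell_i$, an integer offset $0\le a_i<4W^2$ and a vector $u_i\in\mathbb Q^2$. We set
$$y_i=\ell_i\Lambda+a_i,\qquad z_i=\zeta\,2^{a_i^2-2\Lambda y_i}u_i,\tag{4}$$
where $\zeta$ is a power of two small enough that $\chi_{ij}\ge1-2^{-\Lambda^2}$ for all $\sigma\ge1$.

Write $d=y_i-y_j$. Completing the square gives $f_{ij}=\zeta^22^{\Lambda^2-4\Lambda y_i}e^{-\mu\theta\Lambda^2}g_{ij}$, where
$$g_{ij}=\langle u_i,u_j\rangle\,2^{a_i^2+a_j^2-(d-\Lambda)^2}e^{-\mu\theta(d^2-\Lambda^2)}.\tag{5}$$
The factor in front of $g_{ij}$ is positive and independent of $j$, so we may compute fields with $g_{ij}$ in place of $f_{ij}$. If $\ell_j=\ell_i-1$, then
$$g_{ij}=\langle u_i,u_j\rangle\,4^{a_ia_j}e^{-\mu\theta\, q(a_i-a_j)},\qquad\text{where } q(x)=2\Lambda x+x^2.\tag{6}$$

Let $\mathbf e_r=(1,0)$ for even $r$ and $\mathbf e_r=(0,1)$ for odd $r$. Let $\omega_j=4^{-2Wj^2-Wj}$. The pairs are as follows.

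| Pair | Layer | Offset | Vector $u$ |
|---|---|---|---|
| gate $j$ of stage $r$ | $2r$ | $j$ | $\omega_j\mathbf e_r$ |
| its copy $l$, for $0\le l<2W$ and $r<D$ | $2r+1$ | $a_{jl}=4Wj+l$ | $\mathbf e_r+c_{rjl}\mathbf e_{r+1}$ |

*Coefficients.* For fixed $r$ and $j$, the numbers $c_l=c_{rjl}$ are defined by the $2W$ equations
$$\sum_lc_l4^{ia_{jl}}=(A_{r+1})_{ij},\qquad \sum_lc_l4^{ia_{jl}}q(i-a_{jl})=-\frac{(B_{r+1})_{ij}}\mu\qquad(0\le i<W),\tag{7}$$
where missing rows of $A_{r+1}$ and $B_{r+1}$ count as zero.

To see that the system can be solved, divide the second group of equations by $2\Lambda$. The determinant becomes a polynomial of degree at most $W$ in $1/\Lambda$. At $1/\Lambda=0$, a solution of the homogeneous system gives a polynomial $\sum_lc_l\xi^{a_{jl}}$ with double roots at $\xi=4^0,\dots,4^{W-1}$. This polynomial is $\xi^{4Wj}$ times one of degree less than $2W$, so it is zero. Hence the determinant is not identically zero. The matrix depends only on $j$ and $\Lambda$, so at most $W^2$ values of $\Lambda$ make one of the systems singular. We avoid these values.

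The matrix in (7) has moderate integer entries. By Cramer's rule, $|\mu c_l|$ has a moderate bound that is independent of $\mu\le1$. Put $G=2D+1$ and require
$$\mu G^2\Lambda^2\le1/10.\tag{8}$$
From (7) and the inequality $|e^{-x}-1+x|\le x^2$ for $|x|\le1$, we obtain
$$\Big|\sum_lc_l4^{ia_{jl}}e^{-\mu\theta q(i-a_{jl})}-(A_{r+1}+\theta B_{r+1})_{ij}\Big|\le C\mu\qquad(|\theta|\le1),\tag{9}$$
where $C$ is moderate and independent of $\mu$. We choose $1/\mu$ to be a moderate integer such that (8) holds and $C\mu\le1/(4W)$. All the $u_i$ are now moderate, and the coordinates (4) can be computed in polynomial time.

*Dynamics.* Let $|\theta|\le1$. By (8), the last factor of (5) lies in $[e^{-0.1},e^{0.1}]$. If $\ell_j\ne\ell_i-1$, then $|d-\Lambda|\ge\Lambda/2$, so $g_{ij}$ is negligible. The effect of the $\chi_{ij}$ on a field is also negligible.

For (i), the root's own term is at least $2^{-\Lambda^2-1}$ in absolute value. Every other term has $d\le-\Lambda$, and is thus at most $2^{-4\Lambda^2}$ times a moderate quantity.

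For (ii), consider copy $l$ of gate $j$. Apart from the last factor in (6), gate $j'$ of the same stage contributes with weight $\omega_{j'}4^{j'a_{jl}}$. For $j'=j$ this weight is at least 1. For $j'=j+t$, its ratio to the weight of $j$ is
$$4^{-2Wt^2+(l-W)t}\le4^{-Wt^2}.$$
These ratios add up to at most $2/15$ over $t\ne0$, so gate $j$ decides the sign.

For (iii), the inner product of the vectors of gate $i$ and of a copy in the preceding layer is $\omega_i$ times the coefficient of that copy. By (6) and (9), the field of the gate divided by $\omega_i$ differs from its input by at most $1/4$ plus a negligible quantity. ∎

### 5.2 Reading the digits of the bandwidth

Consider the following network of depth $m$, which we call the *reader*. Stage $r$ has gates $0,\dots,r$. Gate $j<r$ has input $v_j$, and gate $r$ has input
$$2^{m+3}\theta\,v_0-\sum_{j=1}^{r-1}2^{m+1-j}v_j.\tag{10}$$
For $b\in\{\pm1\}^m$ let $\theta_b=\sum_{j=1}^m2^{-j-2}b_j$, so that $|\theta_b|<1/4$.

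Suppose that $|\theta-\theta_b|\le2^{-m-3}$ and that stage $r-1$ has values $(1,b_1,\dots,b_{r-1})$. Then (10) is within 1 of $\sum_{j\ge r}2^{m+1-j}b_j$. This sum has sign $b_r$ and absolute value at least 2. By Lemma 3, a run from any mirror partition with root $+1$ therefore settles one more layer in each iteration. It ends with stage $m$ equal to $(1,b)$.

**Corollary 1.** *For every $m$ there is a mirror data set of $O(m^3)$ points in $\mathbb Q^3$ on which every sweep from a mirror partition, with $\sigma_0\le1$ and precision $\eta\le2^{-\mathrm{poly}(m)}$ for a suitable fixed polynomial, outputs at least $2^m$ different partitions.*

*Proof.* Apply Lemma 3 to the reader. Since $P(s)=P(-s)$, we may always give the root sign $+1$. For each $b$, the condition $|\theta-\theta_b|\le2^{-m-3}$ describes an interval of bandwidths above 1, of length at least $\mu2^{-m-2}$. On this interval only one mirror partition is stable, and it determines $b$. Now apply Lemma 1 to the family of all mirror partitions. ∎

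### 5.3 Hardness of the search

The reader turns a bandwidth into a truth assignment. It remains to make the NMI depend on this assignment, and to control the bandwidths that Lemma 3 does not cover.

*Proof of Theorem 2.* We reduce from 3-SAT. Take a formula with $m$ variables and $p$ clauses of three literals each. We extend the reader by two stages, so that $D=m+2$.

- In stage $m+1$, gate 0 has input $v_0$. There is also one gate for each clause, whose input is $2v_0$ plus the sum of its three literals $\pm v_j$.
- Stage $m+2$ consists of the *last gate*, with input $(p-1)v_0-\sum_{j=1}^pv_j$.

When $v_0=1$, all these inputs are odd integers. The last gate is then $-1$ if the values in stage $m$ satisfy the formula, and $+1$ otherwise.

*Two more blocks.* Take the construction of Lemma 3, and let $N_0$ be its number of pairs. The last gate lies at $y=(G-1)\Lambda$. Let
$$\nu=(G^2-1)\mu^2\Lambda^4/8.$$
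Then $\nu\le1/800$ by (8), and $1/\nu$ is moderate.

We add two blocks of $R$ pairs each, where $R$ is a large constant multiple of $N_0$. They are placed according to (4) with offset 0, and we choose $\zeta$ after adding them. Within a block, the vectors $u$ are proportional to $1,2,\dots,R$ and have the following sum.

| Block | Layer | Sum of the vectors $u$ |
|---|---|---|
| output | $G$ | $(1-\nu)(1-G^{-2})\,2^{\Lambda^2}\mathbf e_D$ |
| guard | $2G$ | $(1-\nu)G^{-2}\,2^{(G+1)^2\Lambda^2}\mathbf e_D$ |

For $|\theta|\le1$, (5) shows that the blocks contribute at most $2^{-3\Lambda^2}$ times a moderate quantity to the field of any network pair. So (i)–(iii) of Lemma 3 still hold.

The initial partition $P$ has all signs $+1$. The reference partition $Y$ has sign $-1$ on the output block and $+1$ elsewhere.

*The guard and the root never change.* By (4), each guard pair has $\|z\|/\zeta$ at least $2^{(G-1)^2\Lambda^2}$ divided by a moderate quantity. For all other pairs, $\|z\|/\zeta$ is moderate. A guard pair's own term thus dominates all terms from outside its block, and the terms from inside its block are positive. By Lemma 2(a) and (b), the guard stays $+1$ at every bandwidth.

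The root has $\|z\|=\zeta$, and the remaining non-guard pairs have negligible $\|z\|/\zeta$. The guard's contribution to the root's field is non-negative. So the root stays $+1$ for $\sigma\ge1$. Its own term dominates all the others at $\theta=0$, and hence also at the smaller bandwidth $\sigma=1$. Lemma 2(b) then covers $\sigma\le1$.

*The field of the output block.* We now use (3) to define $\theta$ for every $\sigma>0$. Let
$$\varphi_1(\theta)=(1-G^{-2})e^{\mu\Lambda^2\theta},\qquad\varphi_2(\theta)=G^{-2}e^{-(G^2-1)\mu\Lambda^2\theta},\qquad\varphi=\varphi_1+\varphi_2.$$
The function $\varphi$ is convex, with $\varphi(0)=1$, $\varphi'(0)=0$ and $\varphi''(0)=8\nu$. By (8), $\varphi''$ is within a factor $e^{0.1}$ of $8\nu$ on $[-1,1]$. Therefore
$$\varphi(\theta)\le1+5\nu\theta^2\quad(|\theta|\le1),\qquad\varphi(\theta)\ge1+3\nu\quad(|\theta|\ge1).\tag{11}$$

Take an output pair $i$ and divide (5) by $\|u_i\|$. The weights in its field are as follows.

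- The last gate has weight exactly 1.
- The output block has total weight $(1-\nu)\varphi_1$.
- The guard has total weight $(1-\nu)\varphi_2$.
- Every other pair has $3\Lambda/2\le d\le G\Lambda$. The last factor of (5) is then at most $G^2\varphi(\theta)$ for every $\theta$, so the total weight of these pairs is a negligible multiple of $\varphi$.

For $\sigma\ge1$, the effect of the $\chi_{ij}$ is also a negligible multiple of $\varphi$.

*Satisfiable formulas.* Let $b$ be a satisfying assignment and take $\theta=\theta_b$. After $2D$ iterations the network has settled, with its last gate at $-1$. By (11), the two blocks have total weight $(1-\nu)\varphi\le1-\nu/2$. The next iteration therefore sets the whole output block to $-1$. The partition is stable after these $2D+1\le n$ iterations.

*Unsatisfiable formulas.* We claim that if the output block is $+1$ at the start of a run, then it is $+1$ at the end. There are three cases.

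First let $\sigma\le1$. At $\sigma=1$ we have $\mu\theta=1-\log2>0.3$. An output pair's own weight is then at least $e^{0.3\Lambda^2}$ divided by a moderate quantity, while the weights from outside its block add up to at most 3. By Lemma 2(b), the block does not change.

Next let $\sigma\ge1$ and $|\theta|\ge1$. By (11) we have $1\le(1-2\nu)\varphi$. Whatever the state of the network, the field of an output pair is at least $(1-\nu)\varphi-1\ge\nu\varphi$, up to a negligible multiple of $\varphi$. Again the block does not change.

Finally let $|\theta|\le1$, and consider the stable partition at the end of the run. By (ii), all copies agree with their gates. By (iii), gate 0 is $+1$ in stages $0,\dots,m+1$, and the last two stages evaluate the formula on the values in stage $m$. So the last gate is $+1$. By (8), $\varphi_1\le1$. The field of each output pair is therefore at least $(1-\nu)\varphi_2\ge1/(2G^2)$, up to a negligible quantity. By stability, its sign is $+1$.

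This proves the claim. Both blocks are thus $+1$ in every reachable partition.

*The gap.* Mirror partitions have clusters of equal size. If the sign vectors of two of them differ in a fraction $\rho$ of their entries, their NMI is $1-H_2(\rho)$, where $H_2$ is the binary entropy in bits. Let $N=N_0+2R$. Comparing with $Y$, we have $\rho\le N_0/N$ in the satisfiable case and $|\rho-1/2|\le N_0/(2N)$ in the unsatisfiable case. Taking $R/N_0$ large in terms of $\epsilon$ completes the proof. ∎

## 6 The number of optimal clusterings

The results above depend on the initial partition. We now remove this dependence by considering the global minimizers of (1), on a different family of data sets.

**Theorem 3.** *For all sufficiently large $n$ and every $\gamma>0$, there are $n$ points in $\mathbb R^{n-1}$ with the following property. For at least one sixth of all partitions $Q$ into two clusters, there is a bandwidth in $(1-\gamma,1+\gamma)$ at which $Q$ is the unique partition of minimum cost.*

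The proof is in the appendix. There are only $2^{n-1}-1$ partitions, so in unrestricted dimension the largest possible number of uniquely optimal clusterings is $\Theta(2^n)$. On these data sets, a randomly drawn partition is recovered exactly at some bandwidth with probability at least $1/6$.

## 7 Conclusion

We have shown that, for two clusters and unrestricted dimension, the longest sweep over critical bandwidths has $2^{\Theta(n)}$ steps, and the bandwidth can select $\Theta(2^n)$ different optimal clusterings. Already in three dimensions, the best NMI attainable from a given initial partition is NP-hard to approximate. Locating each critical value faster therefore cannot give a polynomial-time search with a worst-case guarantee on NMI, unless P = NP.

These results do not contradict the good performance reported in [7]. Our coordinates are finely tuned, and sections 4 and 5 need an exactly symmetric initial partition. It would be interesting to know the expected length of a sweep from a random partition, and whether the hardness result holds in the plane or for label-free quality measures.

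## Appendix

*Proof of Theorem 3.* Index the points by $p,p',1,\dots,n-2$. Let $E$ be a symmetric matrix with zero diagonal and sufficiently small entries. There are points in $\mathbb R^{n-1}$ with squared distances $1-\log(1+E_{ij})$ for $i\neq j$, because every small perturbation of the edge lengths of a regular simplex is realizable.

At bandwidth $\sigma=1/t$, the off-diagonal kernel entries are $e^{-t}(1+E_{ij})^t$. For a partition $(\pi_1,\pi_2)$ and a symmetric matrix $F$, define
$$\Phi(F)=\sum_{r=1}^2\frac1{|\pi_r|}\sum_{\{i,j\}\subset\pi_r,\ i\ne j}F_{ij}.$$
Up to a term independent of the partition, the cost (1) equals $-2e^{-t}\Phi((1+E)^t-1)$, where operations on matrices are entrywise. We therefore look for the maximizers of $\Phi((1+E)^t-1)$.

We will take $E=E^0+\mu E^1$ and $t=1-\mu T/c$, with $c>0$ defined below and $T$ in a finite set. Let $\psi(x)=(1+x)\log(1+x)$, which is strictly convex with $\psi(0)=0$. As $\mu\to0$,
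$$\Phi((1+E)^t-1)=\Phi(E^0)+\mu\Big(\Phi(E^1)-\frac Tc\Phi(\psi(E^0))\Big)+O(\mu^2).\tag{12}$$

*The leading term.* Fix a small $\lambda>0$ and put
$$E^0_{pp'}=4\lambda,\qquad E^0_{pj}=\lambda(1+r_j),\qquad E^0_{p'j}=\lambda(1-r_j),$$
with zero entries between the points $1,\dots,n-2$. We choose $r_j\in[0,1/n]$ so that
$$\psi(\lambda(1+r_j))+\psi(\lambda(1-r_j))=2\psi(\lambda)+\varepsilon2^{-j}.$$
By continuity and strict convexity, this is possible for all small $\varepsilon>0$.

If a partition separates $p$ from $p'$, each cluster $\pi$ contributes at most $\lambda(1+1/n)(1-1/|\pi|)<\lambda$ to $\Phi(E^0)$. If it keeps them together, then $\Phi(E^0)=2\lambda$. For small $\mu$, only partitions of the second kind can be optimal.

We describe such a partition by its other cluster, a non-empty set $B\subset\{1,\dots,n-2\}$. Put
$$M=|B|,\qquad c=\psi(4\lambda)-4\psi(\lambda)+\varepsilon\sum_{j=1}^{n-2}2^{-j}>0,\qquad L=\frac\varepsilon c\sum_{j\in B}2^{-j}.$$
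The number $L$ determines $B$, and it tends to 0 with $\varepsilon$. Direct summation gives
$$\Phi(\psi(E^0))=2\psi(\lambda)+c\,\frac{1-L}{n-M}.$$

*The perturbation.* Let $\mathbf 1_j$ be the indicator of $j\in B$. We claim that for every polynomial $U$ of degree at most two in these indicators, with no constant term, there is a matrix $E^1$ with
$$\Phi(E^1)=\text{const}+\frac U{M(n-M)}.$$
Since $\mathbf 1_j^2=\mathbf 1_j$, we can write $U$ as a quadratic form, and hence as a linear combination of squares $(\sum_{j\in B}x_j)^2$. For one such square, extend $x$ to $p$ and $p'$ so that its entries add up to zero, and let $F_{ij}=(x_i-x_j)^2$. Then $\Phi(F)$ is the within-cluster sum of squares of $x$, so
$$\Phi(F)=\|x\|^2-\frac{n\,(\sum_{j\in B}x_j)^2}{M(n-M)}.$$
The claim follows by linearity. We apply it to
$$U=M-n\mathbf 1_1-L^2-(2n-3M)L-CM(1-\mathbf 1_1).$$
For large $C$ and the finitely many values of $T$ chosen below, the coefficient of $\mu$ in (12) is maximized only by sets with $1\in B$. On these sets it equals, up to a constant,
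$$V_T(B)=-\frac1M-\frac T{n-M}+\frac{(TM-2n+3M)L-L^2}{M(n-M)}.$$

*Selecting a partition.* Let $B_*$ be a set that contains 1 and whose parameters $M_*,L_*$ satisfy
$$(n-2M_*)^2<\frac{n(n-M_*)}{M_*+1}.\tag{13}$$
Choose $T=(2n-3M_*+2L_*)/M_*$. On sets of size $M_*$, the last numerator in $V_T$ is $L_*^2-(L-L_*)^2$. So $B_*$ is the unique maximizer among sets of its size.

It remains to compare different sizes. As $\varepsilon\to0$, $V_T(B)$ tends to
$$V(M)=-\frac1M-\frac{T_0}{n-M},\qquad T_0=\frac{(n-M_*)^2-(n-2M_*)^2}{M_*^2}.$$
Condition (13) is equivalent to
$$T_0>\frac{(n-M_*)(n-M_*-1)}{M_*(M_*+1)},$$
that is, to $V(M_*)>V(M_*+1)$. In particular $T_0>0$, so $V$ is strictly concave. If $M_*>1$, the bound $T_0\le(n-M_*)^2/M_*^2$ gives $V(M_*)>V(M_*-1)$. Hence $M_*$ is the unique integer maximizer of $V$.

We now choose $\varepsilon$ small, then $C$ large, then $\mu$ small. By (12), every set $B_*\ni1$ satisfying (13) gives the unique optimum at its own bandwidth, and all these bandwidths lie in $(1-\gamma,1+\gamma)$.

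*Counting.* There are $2^{n-3}$ sets $B_*\ni1$. For a uniformly random one, $(n-2M_*)/\sqrt n$ converges in distribution to a standard normal variable, and $(n-M_*)/(M_*+1)$ converges to 1 in probability. The probability of (13) therefore tends to $0.6826\ldots>2/3$. For large $n$ we obtain more than $\frac23\cdot2^{n-3}=\frac16\cdot2^{n-1}$ uniquely optimal partitions. ∎
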